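# Inverse Evolvability: Recovering a Behavior Map from Its Evolvability Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolvability is usually explained as a consequence of the map from genomes to behaviors, but it is not known how much of that map it reflects. This paper asks whether the *evolvability landscape*, i.e. offspring diversity as a function of the parent genome, determines the map. For the entropy objective of evolvability ES, we prove that it does. Every measurable map with finitely many behaviors is determined, up to a rigid motion of behavior space, by its landscape on any open set. The reason is that the logarithm in the entropy has complex branch points, and these identify the behaviors. It follows that no fixed fitness function reproduces the entropy objective, and that evolvability is additive over groups of genes exactly when the map is modular. We also find the limits of such recovery. For maps that read genomes at finite precision, counting distinct behaviors among three offspring determines which genomes behave alike, while two offspring do not suffice. For general maps with finitely many behaviors, no fixed number of offspring suffices. With countably many behaviors, even the entropy landscape can be exactly flat.

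## 1 Introduction

A recurring theme in evolutionary computation (EC) is that evolvability is a property of the genotype-phenotype map [20]. Algorithms that select directly for evolvability summarize this map by one number per genome: the diversity of behaviors among that genome's mutants. Evolvability search [14] counts the distinct behaviors in a sample of offspring. The evolvability ES of Gajewski, Clune, Stanley, and Lehman [4] uses their variance or their entropy.

Each choice defines a landscape over genome space, and each seems to discard most of the map. A diversity score does not say which behaviors occurred or which mutations caused them. Indeed, the variance and entropy objectives gave similar results in the experiments of [4]. One might therefore expect many unrelated maps to share a landscape, whichever statistic is used.

This paper tests that expectation by posing an inverse problem, which to our knowledge is new: **if two behavior maps have the same evolvability landscape, must they be the same map?** The answer depends on both the statistic and the class of maps, as table 1 shows.

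| Class of maps | Variance | Distinct behaviors among $N$ offspring | Entropy |
|---|---|---|---|
| Finite-precision (grid) maps | No | **Yes, exactly when $N\ge3$** | **Yes** |
| Finitely many behaviors | No | No, for every $N$ | **Yes** |
| Countably many behaviors | No | No, for every $N$ | No |

**Table 1: Does the landscape determine the map, up to renaming behaviors?** Entropy with a kernel of positive bandwidth also determines the distances between the behaviors of a finite map.

The main idea is to evaluate the landscape at complex genomes. Averages over Gaussian mutations extend to entire functions, but their logarithms do not. Following the entropy around a branch point isolates an ordinary Gaussian average, which can be inverted. The two evolvability ES objectives thus differ sharply: variance confuses maps with only three behaviors, whereas entropy separates all maps with finitely many.

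## 2 Background

### 2.1 Evolvability Search and Evolvability ES

The evolution strategy (ES) of Salimans et al. [18] climbs the mean fitness of the Gaussian mutants of a parent. Evolvability ES [4] replaces this mean by a diversity statistic of the mutants' behaviors. Its MaxVar variant uses the trace of their covariance, and its MaxEnt variant uses a kernel estimate of their entropy. The latter is also the similarity-sensitive entropy of order one of Leinster and Cobbold [13]. Later work optimizes evolvability together with fitness [9].

### 2.2 Evolvability and Encodings

Existing theory runs from the map to evolvability. Gajewski et al. [4] sketch a network whose mutants switch between two prescribed policies. Meyerson, Qiu, and Miikkulainen [15] show that suitable parents can approximate any discrete distribution of offspring. Such results concern one well-chosen parent or pair of parents. Closer in aim to this paper are empirical studies that use evolvability to characterize encodings [19] and behavior landscapes [6], but these give no uniqueness guarantee.

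### 2.3 Reconstruction from Summary Statistics

The *mean* behavior, as a function of the parent, determines the map. This is the classical completeness of the Gaussian location family [12]. Our problem differs because diversity is nonlinear and ignores the identity of behaviors.

The closest nonlinear results we know use other data. Gromov's reconstruction theorem [7] recovers a metric measure space from the laws of its sampled distance matrices of all sizes. O'Hara [16] recovers *generic* finite metric spaces from magnitude, a diversity measure, as its scale varies. Fefferman [3] recovers generic neural networks from the complex singularities of their outputs, and we borrow from that work the idea of examining singularities. Our main theorem uses one diversity score at one scale and needs no genericity.

## 3 Logarithms of Gaussian Averages

Rescale genomes so that mutations have unit variance, and let $\gamma$ be the standard Gaussian density. For bounded measurable $f$ on $\mathbb R^n$, write
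$$Pf(\theta)=\int f(z)\,\gamma(z-\theta)\,dz .$$
We use two standard facts.

* **(P1)** $Pf$ extends to an entire function on $\mathbb C^n$, with $|Pf(x+\mathrm iy)|\le\|f\|_\infty e^{|y|^2/2}$.
* **(P2)** If $Pf\equiv0$, then $f=0$ almost everywhere (completeness).

The entropy of finitely many behaviors is a sum of terms $-Pf\,\log Pg$. Continuing such a term around a complex zero of $Pg$ adds a multiple of $Pf$, to which (P2) applies. Supplemental section S1 makes this precise.

## 4 Approach: Inverse Evolvability

### 4.1 Formal Description

A *behavior map* is a measurable function $B:\mathbb R^n\to\mathbb R^k$. Null sets are ignored throughout. The *cells* of $B$ are its level sets of positive measure, and $B$ is *finite* if it takes finitely many values.

A *grid map* is constant on each box of a grid that cuts every coordinate axis into finitely many intervals of positive length. Any deterministic simulator that rounds each gene to a floating-point number defines a grid map.

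Two maps are *congruent* if $B'=T\circ B$ for an isometry $T$ of $\mathbb R^k$. No statistic based on distances can separate congruent maps.

### 4.2 Three Landscapes

Let $z,z'$ be independent offspring of $\theta$, each with law $\mathcal N(\theta,I)$. The *variance landscape* is $\mathbb E|B(z)-\mathbb EB(z)|^2$. The *entropy landscape* is
$$J_B(\theta)=-\mathbb E_z\log\mathbb E_{z'}\,\varphi\big(B(z')-B(z)\big),\qquad \varphi(b)=e^{-|b|^2/2h^2}.$$
Up to an additive constant this is the MaxEnt objective of [4], without the per-generation whitening used in its implementation. We also allow bandwidth $h=0$, meaning $\varphi(b)=\mathbf 1[b=0]$, which gives Shannon entropy.

Finally, a *score* assigns a number $S(n_1,\dots,n_j)$ to the unordered multiplicities of the behaviors among $N$ independent offspring. Its landscape is its expected value. The number of distinct behaviors, $S=j$, is the criterion of evolvability search with a sufficiently small distance threshold.

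## 5 Results

### 5.1 Two-Switch Example

Consider the grid maps
$$B_\pm(z)=\operatorname{sgn}z_1\pm\operatorname{sgn}z_2 .$$
Their cells differ, because they merge different pairs of opposite quadrants. Their variance landscapes agree, because the two signs are independent.

Two offspring also share a behavior with the same probability under both maps, because the quadrant probabilities satisfy $p_{++}p_{--}=p_{+-}p_{-+}$. So neither variance nor any score on two offspring determines the map.

### 5.2 Entropy Determines Finite Maps

**Theorem 1.** *Fix $h\ge0$ and let $B,B':\mathbb R^n\to\mathbb R^k$ be finite behavior maps. Suppose $J_B-J_{B'}$ agrees with an entire function, for example a constant, on a set of positive measure. Then $B$ and $B'$ have the same cells. If $h>0$, they are congruent.*

The cells may be arbitrary measurable sets, and their number need not be known. The theorem and the following corollary are proved in section S1.

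#### 5.2.1 Consequences for Evolvability ES

**Corollary.** *Let $B$ be a finite behavior map with at least two cells.*

1. *On no nonempty open set does $J_B$ equal the ES objective $Pf$ of a bounded fitness function, or the variance landscape of a bounded behavior map. Moreover, $\nabla J_B\ne0$ almost everywhere.*
2. *For a known weight $\lambda\neq0$, the combined objective $Pf+\lambda J_B$ determines the bounded fitness $f$, and determines $B$ in the sense of Theorem 1.*
3. *Let $h>0$, and split the genes into two groups, $\theta=(\theta_1,\theta_2)$. Then $J_B$ has the form $J_1(\theta_1)+J_2(\theta_2)$ if and only if $B(z)=b_0+B_1(z_1)+B_2(z_2)$, where $B_1$ and $B_2$ take values in orthogonal subspaces.*

The third statement says that two groups of genes contribute additively to evolvability exactly when they control separate traits. Variance does not detect this: both two-switch maps have additive variance, although their genes act on the same trait.

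### 5.3 Three Offspring Determine Grid Maps

Practical algorithms score a finite sample. For $N\ge3$, define
$$\beta=S(N-1,1)-S(N),\qquad \alpha=S(N-2,1,1)-S(N-2,2).$$
Here $\beta$ is the reward for one deviant offspring, and $\alpha$ is the reward for two deviants differing from each other.

**Theorem 2.** *Let $N\ge3$, $\alpha,\beta>0$, and $\beta\ne(N-1)\alpha$. Two grid maps whose expected scores agree on a set of positive measure have the same cells.*

The number of distinct behaviors has $\alpha=\beta=1$, so the theorem covers evolvability search. It also covers the empirical Shannon entropy, for which $N\alpha=2\log2$ and
$$N\beta=\log N+(N-1)\log\tfrac N{N-1}<2(N-1)\log 2 .$$
The last hypothesis cannot be dropped. The number of unequal pairs has $\beta=(N-1)\alpha$, and its expectation fails to separate the two-switch maps.

The jump from two offspring to three resembles the advantage of triple correlations over autocorrelations [8]. The proof is in section S2.

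### 5.4 No Sample Size Determines All Finite Maps

Theorems 1 and 2 suggest that a few offspring might suffice for every finite map. This is false, even if the whole distribution of the score is observed.

**Theorem 3.** *For every $N\ge2$ there are two finite behavior maps with different cells such that, at every parent genome, the matrix of distances between the behaviors of $N$ offspring has the same law under both maps.*

By Theorem 1, the exact entropy landscapes of these maps differ. Yet at every parent, their $N$-sample entropy estimates are identically distributed. The construction is in section S3.

### 5.5 Infinite Repertoires

Theorem 1 fails for a continuum of behaviors. For the ring $B(z)=(\cos z,\sin z)$, moving the parent only rotates the offspring distribution, so every landscape is flat. More surprisingly, it already fails for integer-valued behaviors, where no such continuous symmetry is available.

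**Theorem 4.** *For every $h\ge0$ there is a map $B:\mathbb R\to\mathbb Z$ with infinitely many cells for which $J_B$ is a finite constant.*

On two genes, the maps $B(z_1)$ and $B(z_2)$ then have the same entropy landscape, although they read different genes. Section S4 gives the construction.

## 6 Discussion and Conclusion

With finitely many behaviors, the entropy objective of evolvability ES retains everything about the behavior map that a distance-based statistic could retain. Structural properties such as modularity are therefore properties of the evolvability landscape itself. The variance objective has no such guarantee, however similar the two may look during training.

These are exact uniqueness results. They do not bound the effect of measurement noise, and recovery from a small open set relies on analytic continuation, which is unstable. Stability under regularity assumptions on the cells is a natural next question. Another is whether three offspring suffice for polyhedral cells, which lie between the grids of Theorem 2 and the general measurable cells of Theorem 3.

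# Supplemental Information

Sections S1–S4 prove Theorems 1–4, respectively, and can be read independently.

## S1 Entropy Determines Finite Maps

Write $\operatorname{ord}_wg$ for the lowest degree in the Taylor expansion of $g$ at $w\in\mathbb C^n$.

**Lemma S1.** *Let $f_1,\dots,f_m$, $g_1,\dots,g_m$, and $E$ be entire, with each $g_i>0$ on $\mathbb R^n$. If $\sum_if_i\log g_i=E$ on a subset of $\mathbb R^n$ of positive measure, then $\sum_i(\operatorname{ord}_wg_i)f_i\equiv0$ for every $w\in\mathbb C^n$.*

*Proof.* By real analyticity the identity holds on $\mathbb R^n$, and hence on a complex neighborhood of $0$. The set $\Omega=\{\prod_i g_i\ne0\}$ is connected and contains $0$.

Choose a vector $v$ at which the lowest homogeneous terms of all the $g_i$ at $w$ are nonzero. For small $\epsilon$, the circle $\{w+\zeta v:|\zeta|=\epsilon\}$ lies in $\Omega$, and $\log g_i$ increases by $2\pi\mathrm i\operatorname{ord}_wg_i$ around it.

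Continue the identity along a path in $\Omega$ from $0$ to the circle, around the circle, and back along the same path. This gives $\sum_if_i(\log g_i+2\pi\mathrm i\operatorname{ord}_wg_i)=E$ near $0$. Subtract the original identity. ∎

**Lemma S2.** *If $g=Pf$ and $g'=Pf'$ are positive on $\mathbb R^n$ and have equal orders at every point of $\mathbb C^n$, then $g=e^qg'$ for a real polynomial $q$.*

*Proof.* The two functions have the same zero divisor. So $g/g'=e^q$ with $q$ entire, and we may take $q$ real on $\mathbb R^n$. On each complex line through $0$, both functions have growth order at most two by (P1), and they have the same zeros. By Hadamard's factorization theorem, $q$ is a polynomial of degree at most two on that line. Hence all higher homogeneous terms of $q$ vanish. ∎

*Proof of Theorem 1.* Let $B$ take the value $b_i$ on the cell $A_i$. Put $p_i=P\mathbf 1_{A_i}$ and $r_i=P[\varphi(B-b_i)]$, so that
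$$J_B=-\sum_ip_i\log r_i .$$
Use primes for $B'$. By Lemma S1 and (P2), for every $w$,
$$\sum_i(\operatorname{ord}_wr_i)\mathbf 1_{A_i}=\sum_j(\operatorname{ord}_wr_j')\mathbf 1_{A_j'}\quad\text{almost everywhere.}$$
Say that $A_i$ and $A_j'$ *overlap* if their intersection has positive measure. For such a pair, $r_i$ and $r'_j$ have equal orders everywhere. Lemma S2 then gives a real polynomial $q_{ij}$ with
$$r_i=e^{q_{ij}}r_j'. \tag{1}$$

*Case $h>0$.* On $\mathbb R^n$, both $r_i$ and $r_j'$ lie between a positive constant and $1$. So $q_{ij}$ is bounded, hence constant. By (P2),
$$\varphi(B-b_i)=e^{q_{ij}}\varphi(B'-b_j')\quad\text{almost everywhere.}$$
Both kernels equal $1$ on $A_i\cap A_j'$, so $q_{ij}=0$. Therefore $|b_i-b_l|=|b_j'-b_t'|$ for any two overlapping pairs $(i,j)$ and $(l,t)$. Overlap is thus a distance-preserving bijection between the two sets of behaviors. It extends to an isometry of $\mathbb R^k$.

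*Case $h=0$.* Now $r_i=p_i$. Consider a connected component of the overlap graph, with index sets $I$ and $I'$. Its two families of cells have the same union, so $\sum_Ip_i=\sum_{I'}p_j'$. By (1), we can write $p_i=e^{q_i}g$ and $p_j'=e^{q_j'}g$ for real polynomials $q_i,q'_j$ and one positive function $g$. Thus
$$\sum_{I}e^{q_i}=\sum_{I'}e^{q_j'} .$$
By (P2), no two of the $q_i$ differ by a constant. Exponentials of real polynomials with nonconstant differences are linearly independent, since along a generic ray one term of any linear combination dominates. So each $q_i$ differs by a constant from some $q_j'$. Then $\mathbf 1_{A_i}$ is a multiple of $\mathbf 1_{A_j'}$ by (P2), and $A_i=A_j'$. ∎

*Proof of the Corollary.* (1) Compare $B$ with a constant map, whose landscape is $0$. By Theorem 1, $J_B$ agrees with no entire function on a set of positive measure. ES objectives and variance landscapes are entire by (P1). Also, $J_B$ is real analytic and nonconstant, so its gradient vanishes only on a null set.

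(2) If two combined objectives agree, then $J_B-J_{B'}$ is entire. Theorem 1 applies and implies $J_B=J_{B'}$. Then $f=f'$ by (P2).

(3) If $B$ has the stated form, the kernel factorizes and $J_B$ is additive. Conversely, suppose $J_B$ is additive, and translate $B$ so that $\int B\gamma=0$. Define two finite maps on pairs of genomes, related by crossover:
$$C(z,y)=\big(B(z_1,z_2),B(y_1,y_2)\big),\qquad C'(z,y)=\big(B(z_1,y_2),B(y_1,z_2)\big).$$
Factorization of the kernel and additivity give $J_C=J_{C'}$. By Theorem 1 the maps are congruent. Both have Gaussian mean zero, so the isometry is linear, and
$$\langle C(z,y),C(\tilde z,\tilde y)\rangle=\langle C'(z,y),C'(\tilde z,\tilde y)\rangle .$$
Let $B_1(z_1)$ and $B_2(z_2)$ be the Gaussian averages of $B$ over the other group of genes. Averaging over $y$ and $\tilde y$ gives
$$\langle B(z),B(\tilde z)\rangle=\langle B_1(z_1),B_1(\tilde z_1)\rangle+\langle B_2(z_2),B_2(\tilde z_2)\rangle .$$
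Averaging this over $z_2$ and $\tilde z_1$ gives $\langle B_1(z_1),B_2(\tilde z_2)\rangle=0$. Averaging instead over one group of $\tilde z$ gives $\langle B(z),B_j(\tilde z_j)\rangle=\langle B_j(z_j),B_j(\tilde z_j)\rangle$ for $j=1,2$.

Hence $R=B-B_1-B_2$ satisfies $\langle R(z),R(\tilde z)\rangle=0$ almost everywhere. Its second-moment matrix therefore vanishes, and $R=0$. ∎

## S2 Three Offspring Determine Grid Maps

We use Ostrowski's theorem [17, 5]. Let $K$ be a field of meromorphic functions on $\mathbb C$ that contains the constants and is closed under differentiation. If meromorphic functions $y_1,\dots,y_r$ with derivatives in $K$ are algebraically dependent over $K$, then $\sum_a c_ay_a\in K$ for some constants $c_a$, not all zero.

**Lemma S3.** *Let $\Phi$ be the standard normal distribution function. For distinct reals $t_1,\dots,t_r$, the functions $\Phi(\theta-t_a)$ are algebraically independent over $\mathbb C$.*

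*Proof.* Let $K$ be generated by the rational functions, $e^{-\theta^2/2}$, and the $e^{t_a\theta}$. If the claim fails, some nontrivial combination $\sum_a c_a\Phi(\theta-t_a)$ lies in $K$.

Let $t$ be the least $t_a$ with $c_a\ne0$, and let $\theta\to-\infty$. Up to an exponentially small relative error, the combination is a nonzero multiple of $\Phi(\theta-t)$. Up to the same kind of error, every nonzero element of $K$ is a rational function times $e^{j\theta^2/2+s\theta}$, with $j$ and $s$ real.

Put $x=t-\theta$. Since $\Phi(-x)/\gamma(x)\sim1/x$, this ratio must differ from a rational function by an exponentially small amount. But its asymptotic series $\sum_j(-1)^j(2j-1)!!\,x^{-2j-1}$ diverges for every $x$, whereas that of a rational function converges for large $x$. ∎

*Proof of Theorem 2.* Use a common grid for $B$ and $B'$. A box is a tuple $x=(x_1,\dots,x_n)$ of intervals, and its probability is $\prod_l\pi_{l,x_l}(\theta_l)$. The expected score is a polynomial in the $\pi_{l,a}$, homogeneous of degree $N$ in each group $(\pi_{l,a})_a$.

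By Lemma S3, a polynomial that vanishes on one group for all $\theta_l$ vanishes on the whole hyperplane $\sum_a\pi_{l,a}=1$. If it is homogeneous, it is zero. So the degree-$N$ monomials in each group are linearly independent functions of $\theta_l$. Their products over $l$ are linearly independent on $\mathbb R^n$, and by analyticity on every set of positive measure. Consequently:

> For each monomial, the difference between the two scores sums to zero over the ordered $N$-tuples of boxes that have this monomial as their probability.

Let $\delta(x,y)=\mathbf 1[B(x)\ne B(y)]-\mathbf 1[B'(x)\ne B'(y)]$. We prove $\delta=0$ by induction on the Hamming distance $d$ between $x$ and $y$. The case $d=0$ is trivial.

Fix $x,y$ at distance $d\geq 1$. The $2^d$ boxes obtained from them by crossover form a cube with $2^{d-1}$ antipodal pairs. Consider the tuples with the same monomial as $(y,x,\dots,x)$. Each arises from $N$ copies of $x$ by giving each of the $d$ differing coordinates of $y$ to exactly one member. There are three cases.

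* *One member receives coordinates.* There are $N$ such tuples, each with score difference $\beta\,\delta(x,y)$.
* *Two members receive coordinates.* The tuple is a permutation of $(u,v,x,\dots,x)$, where $\{u,v\}\ne\{x,y\}$ is an antipodal pair. Each such pair gives $N(N-1)$ tuples. By induction, the maps agree on whether $u$ and $v$ share the behavior of $x$. If either does, then $\delta(u,v)=0$ and the scores agree. If neither does, the score difference is $\alpha\,\delta(u,v)$. So it is $\alpha\,\delta(u,v)$ in both cases.
* *At least three members receive coordinates.* All distances within the tuple are less than $d$, so the scores agree.

Let $\Delta$ be the sum of $\delta$ over all antipodal pairs of the cube. Then
$$\beta\,\delta(x,y)+(N-1)\alpha\,\big(\Delta-\delta(x,y)\big)=0. \tag{2}$$
This holds for every antipodal pair of the cube. Summing over them gives
$$\big(\beta+(N-1)\alpha(2^{d-1}-1)\big)\Delta=0,$$
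so $\Delta=0$. Since $\beta\ne(N-1)\alpha$, equation (2) gives $\delta(x,y)=0$. ∎

## S3 No Sample Size Determines All Finite Maps

The proof for grids rests on the absence of algebraic relations among interval probabilities. We now build measurable sets that do satisfy such relations, using the Baire category method of convex integration [10, 1].

**Lemma S4.** *Let $q(\theta)=\theta_3+(\theta_1^2-\theta_2^2)/2$. For every $0<s\le1/4$ there are disjoint sets $U,U'\subset\mathbb R^3$ of positive measure with $P\mathbf 1_U=e^{sq}\,P\mathbf 1_{U'}$.*

*Proof.* Work on the slab $\Lambda=\mathbb R^2\times[0,s]$, with weights $\nu_1(x)=\gamma(x+se_3)$ and $\nu_2(x)=\gamma(x)$. For $j=1,2$, let $T_j$ be convolution with $\mathcal N(0,s)$ in the variable $x_j$.

Put $w_0=\epsilon e^{-x_1^2-x_2^2}$ and $\omega_j=T_jw_0$. The Gaussians $\omega_j$ have variances strictly between $s$ and $1$. So $2\omega_j<\nu_j$ for a sufficiently small $\epsilon>0$, which we fix, and $T_ja/\omega_j\in C_0(\Lambda)$ for every $a\in C_c(\Lambda)$.

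Call $w\in w_0+C_c(\Lambda)$ *admissible* if $0<T_jw<\nu_j$ for $j=1,2$. Its slack
$$d_j=\min(T_jw,\ \nu_j-T_jw)$$
satisfies $d_j\ge c\,\omega_j$ for some $c=c(w)>0$. Indeed, $d_j/\omega_j$ is positive and continuous, and its lower limit at infinity is at least $1$.

Let $X_0$ be the set of pairs $f=(T_1w/\nu_1,\,T_2w/\nu_2)$ with $w$ admissible. Let $X$ be its weak closure in $L^2(\nu_1)\oplus L^2(\nu_2)$, a compact metrizable space. Every $f\in X$ has $0\le f_j\le1$ and satisfies, for real $\theta$,
$$e^{-s\theta_1^2/2}\int_\Lambda e^{\theta\cdot x}f_1\nu_1=e^{-s\theta_2^2/2}\int_\Lambda e^{\theta\cdot x}f_2\nu_2 . \tag{3}$$
This is because both sides equal $\int_\Lambda e^{\theta\cdot x}w$ on $X_0$, and both are weakly continuous. We seek $f\in X$ with
$$D_j(f):=\|\min(f_j,1-f_j)\|_{L^2(\nu_j)}^2=0\qquad(j=1,2).$$

*Step 1: the functions $T_ja/\omega_j$, with $a$ smooth and compactly supported, are dense in $C_0(\Lambda)$.*

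By taking sums of products, it suffices to prove this in the single variable $x_j$, where the weight is $g(x)=e^{-x^2/(1+2s)}$. If a finite signed measure $\lambda$ annihilates all these functions, then
$$\int e^{-(x-t)^2/2s}g(x)^{-1}\,d\lambda(x)=0\quad\text{for all }t.$$
So the measure $e^{-x^2/2s}g^{-1}\lambda$, which has Gaussian tails, has zero Laplace transform. Hence $\lambda=0$, and density follows from the Hahn–Banach theorem.

*Step 2: for $f\in X_0$ and $j\in\{1,2\}$, there are $f^M\in X_0$ converging weakly to $f$ with $\lim\|f^M\|^2\ge\|f\|^2+D_j(f)/16$.*

Take $j=2$; the other case is the same. Let $w$ generate $f$. By Step 1, for any $\eta>0$ and any cutoff $\chi\in C_c(\Lambda)$ with $0\le\chi\le1$, there is a smooth compactly supported $a$ with
$$|T_2a-\chi d_2/2|\le\eta\,\omega_2\le(\eta/c)\,d_2 .$$
Taking $\eta$ small and $\chi=1$ on a large set ensures $|T_2a|<d_2$ and $\|T_2a/\nu_2\|_{L^2(\nu_2)}^2\ge D_2(f)/8$.

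Set $w^M=w+a\cos(Mx_1)$. Then $T_2w^M=T_2w+(T_2a)\cos(Mx_1)$ lies strictly between $0$ and $\nu_2$. Integration by parts in the first variable gives $|T_1w^M-T_1w|\le C\omega_1/M$. Thus $w^M$ is admissible for large $M$.

By the Riemann–Lebesgue lemma, the corresponding pairs $f^M$ converge weakly to $f$, and
$$\|f^M\|^2\to\|f\|^2+\tfrac12\|T_2a/\nu_2\|_{L^2(\nu_2)}^2 .$$

*Step 3: conclusion.*

The squared norm is lower semicontinuous on $X$, so its points of continuity are dense by Baire's theorem. Choose such a point $f$ in the nonempty open set $\{\int f_2\nu_2>0\}$.

Take $f^m\in X_0$ converging weakly to $f$. The norms converge, so the convergence is strong and $D_j(f^m)\to D_j(f)$. Step 2 and a diagonal choice give another sequence converging weakly to $f$, whose squared norms have lower limit at least $\|f\|^2+D_j(f)/16$. Continuity forces $D_j(f)=0$.

Hence $f_j=\mathbf 1_{E_j}$, and $E_2$ has positive measure. The sets $U=E_1+se_3$ and $U'=E_2$ are disjoint up to a null set. Since $P\mathbf 1_A(\theta)=e^{-|\theta|^2/2}\int_Ae^{\theta\cdot x}\gamma$, equation (3) is the required identity. It also shows that $U$ has positive measure. ∎

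*Proof of Theorem 3.* We use a parity construction in the manner of Prouhet [11]. Index $L=\binom N2$ blocks of three genes by the pairs $l=(a,b)$ of positive integers with $a+b\le N$.

By Lemma S4, block $l$ contains a disjoint pair $U_l^+,U_l^-$ and a disjoint pair $V_l^+,V_l^-$ whose offspring probabilities satisfy
$$u_{l,+}/u_{l,-}=e^{bq/(4N)},\qquad v_{l,+}/v_{l,-}=e^{-aq/(4N)} .$$
Therefore, at every parent,
$$u_{l,+}^a\,v_{l,+}^b=u_{l,-}^a\,v_{l,-}^b\qquad\text{for }l=(a,b). \tag{4}$$

Add one further gene $z_0$. For $\varepsilon\in\{\pm1\}^L$, put $\chi(\varepsilon)=\prod_l\varepsilon_l$ and
$$X_\varepsilon=\{z_0>0\}\times\prod_lU_l^{\varepsilon_l},\qquad Y_\varepsilon=\{z_0<0\}\times\prod_lV_l^{\varepsilon_l}.$$
These sets are disjoint and have positive measure. Together with the remainder of genome space, they form a partition.

Obtain the cells of $B$ by merging $X_\varepsilon$ with $Y_\varepsilon$ whenever $\chi(\varepsilon)=1$. Obtain those of $B'$ by merging them whenever $\chi(\varepsilon)=-1$. The two partitions differ but have equally many cells. In each, give the cells distinct standard basis vectors as behaviors.

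Let $x_\varepsilon,y_\varepsilon$ be the offspring probabilities of $X_\varepsilon,Y_\varepsilon$. For $1\le j\le N$, the $j$th power sums of the cell probabilities differ by
$$\sum_\varepsilon\chi(\varepsilon)\big[(x_\varepsilon+y_\varepsilon)^j-x_\varepsilon^j-y_\varepsilon^j\big]
=\sum_{\substack{a+b=j\\a,b\ge1}}\binom ja\Phi(\theta_0)^a\Phi(-\theta_0)^b\prod_l\big(u_{l,+}^av_{l,+}^b-u_{l,-}^av_{l,-}^b\big).$$
Each product vanishes by (4).

Now divide the $N$ offspring into groups in any way. The probability that behavior is constant within each group is a product of these power sums, so it is the same for both maps. By Möbius inversion, the pattern of equal behaviors has the same law under both. That pattern determines the distance matrix, since distinct behaviors are all at distance $\sqrt2$. ∎

## S4 A Flat Landscape with Countably Many Behaviors

The construction adds cells in stages, with each stage cancelling the variation in entropy left by the earlier ones. Infinitely many singularities thereby cancel, as in Wolff's series [21]. Each stage first uses fractional cells and then replaces them by sets, in the spirit of [2].

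All sets and functions in this section are $2\pi$-periodic. Put
$$y_m=2+2^{-m},\qquad \epsilon_m=10^{-3}4^{-m},\qquad \|F\|_m=\sum_{k\ne0}|\hat F(k)|e^{y_m|k|}.$$
This seminorm ignores constants. Uniform convergence of holomorphic functions on a strip wider than $|\operatorname{Im}\theta|\le y_m$ implies convergence in $\|\cdot\|_m$.

At stage $m$, let $\delta=2^{-m-2}$ and $\rho=e^{-(y_m-\delta)}$, and define
$$f(x)=1-\frac{2\rho\sqrt e}{1+\rho^2}\cos x,\qquad g(\theta)=Pf(\theta)=\frac{(1-\rho e^{\mathrm i\theta})(1-\rho e^{-\mathrm i\theta})}{1+\rho^2}.$$
Then $f>0$, and $g$ has no zeros in $|\operatorname{Im}\theta|<y_{m+1}+\delta$.

**Lemma S5.** *There is a constant $M_0$ with the following property, where $M_m=M_04^m$. For every real $F$ with $\|F\|_m\le\epsilon_m$, there are $2M_m$ functions $f_i=a_if(\cdot-t_i)$ with $a_i>0$ and $\sum_if_i=1$ such that*
$$\Big\|F-\sum_iPf_i\log Pf_i\Big\|_{m+1}\le\epsilon_{m+1}/24 .$$

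*Proof.* Let $\psi=-g\log g$. Expanding the logarithm gives, for $k\ge2$,
$$\hat\psi(\pm k)=-\frac{\rho^k}{1+\rho^2}\Big(\frac1{k(k-1)}-\frac{\rho^2}{k(k+1)}\Big),\qquad\text{so}\qquad\frac{\rho^k}{2k^2}\le|\hat\psi(\pm k)|\le\rho^k .$$
Write $M=M_m$ and define the real trigonometric polynomials
$$u(t)=-\sum_{2\le|k|<M/2}\frac{\hat F(k)}{\hat\psi(k)}e^{\mathrm ikt},\qquad v(t)=-\sum_{k=\pm1}\frac{\hat F(k)}{\hat g(k)}e^{\mathrm ikt}.$$
Since $k^2e^{-\delta k}\le\delta^{-2}$ and $|\hat g(\pm1)|\ge\rho/2$, we have $|u|\le2\delta^{-2}\epsilon_m=0.032$ and $|v|\le0.002$.

Let $t_j=2\pi j/M$ and $c_j=(1+u(t_j))/M$ for $0\le j<M$. The polynomial $u$ has degree less than $M/2$ and no modes $0,\pm1$. Hence $\sum_jc_j=1$ and $\sum_jc_jf(\cdot-t_j)=1$.

Split each $c_jf(\cdot-t_j)$ into two positive multiples of itself, in proportions whose binary entropy is
$$\tfrac12\log2+\log(1+u(t_j))+\frac{v(t_j)}{1+u(t_j)} .$$
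This is possible because the number lies in $(0,\log2)$. The resulting functions $f_i$ satisfy
$$-\sum_iPf_i\log Pf_i=\log(\sqrt2M)+\sum_jc_j\psi(\theta-t_j)+\frac1M\sum_jv(t_j)g(\theta-t_j).$$

The $k$th Fourier coefficient of the right side is $-\hat F(k)$ for $0<|k|<M/2$. For $|k|\ge M/2$, it has modulus at most $\rho^{|k|}$. The seminorm in question is therefore at most
$$\sum_{|k|\ge M/2}2e^{-\delta|k|}\le8\delta^{-1}e^{-\delta M/2}.$$
Since $\delta M/2=M_02^{m-3}$, one large even $M_0$ makes this at most $\epsilon_{m+1}/24$ for all $m$. ∎

*Proof of Theorem 4.* We first reserve a region for each stage. Take large integers $L_0\mid L_1\mid L_2\mid\cdots$, to be specified below. Let $Q_m$ be a set of period $2\pi/L_m$ and density $4^{-m}$, with $Q_0=\mathbb R$, and put
$$R_m=Q_m\setminus\bigcup_{l>m}Q_l .$$
By the Borel–Cantelli lemma, the $R_m$ partition $\mathbb R$ up to a null set. Each $R_m$ has period $2\pi/L_m$ and density $\eta_m\in[\frac234^{-m},4^{-m}]$. In particular, $\eta_m\le6\eta_{m+1}$.

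*Choice of $L_m$.* The Fourier coefficients of $\mathbf 1_{R_m}/\eta_m$ are bounded by $1$ and supported on multiples of $L_m$, and $P$ multiplies the $k$th coefficient by $e^{-k^2/2}$. So as $L_m\to\infty$,
$$\eta_m^{-1}P\big[\mathbf 1_{R_m}f(\cdot-t)\big]\to g(\cdot-t)$$
uniformly on $|\operatorname{Im}\theta|\le3$. The convergence is also uniform in $t$ and in the set $R_m$.

Every family from Lemma S5 has $\sum_ia_i=1$ and $\sum_ia_i|\log a_i|\le\log(2M_m)$. Also, $|\log\eta_m|$ is bounded in terms of $m$. We can therefore fix $L_m$, independently of $F$, so that the functions $\tilde p_i=P[\mathbf 1_{R_m}f_i]$ have no zeros in $|\operatorname{Im}\theta|\le y_{m+1}+\delta/2$ and
$$\Big\|\eta_m^{-1}\sum_i\tilde p_i\log\tilde p_i-\sum_iPf_i\log Pf_i\Big\|_{m+1}\le\epsilon_{m+1}/24 . \tag{5}$$

*Induction.* Suppose $R_0,\dots,R_{m-1}$ have been divided into finitely many cells, with offspring probabilities $p_i$ and distinct integer behaviors $b_i$. Summing only over these cells, set
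$$J^{(m)}=-\sum_ip_i\log\sum_l\varphi(b_i-b_l)\,p_l .$$
The induction hypothesis is that the inner sums have no zeros in some strip wider than $|\operatorname{Im}\theta|\le y_m$, and that $\|J^{(m)}\|_m\le\eta_m\epsilon_m$. It holds for $J^{(0)}=0$.

Apply Lemma S5 to $F=J^{(m)}/\eta_m$. Cut one period into short intervals $I$, and divide each $R_m\cap I$ into pieces of measure $\int_{R_m\cap I}f_i$. Collect the $i$th pieces into a new periodic cell. As the intervals shrink, its probability $p_i$ converges to $\tilde p_i$ uniformly on $|\operatorname{Im}\theta|\le3$.

Give the new cells integer behaviors far from one another and from all earlier behaviors. As these distances grow, the new off-diagonal kernel values tend to zero. Hence $J^{(m+1)}$ tends to $J^{(m)}-\sum_{\text{new}}p_i\log p_i$ uniformly on a strip wider than $|\operatorname{Im}\theta|\le y_{m+1}$.

Make these two choices so that the inner sums have no zeros on that strip and each choice contributes an error of at most $\eta_m\epsilon_{m+1}/24$. Together with Lemma S5 and (5), this gives
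$$\|J^{(m+1)}\|_{m+1}\le\eta_m\epsilon_{m+1}/6\le\eta_{m+1}\epsilon_{m+1},$$
which completes the induction and defines $B$.

*The limit.* Fix a real $\theta$. The term of $J^{(m)}(\theta)$ belonging to a given cell lies between $0$ and $-p_i\log p_i$, and it converges to the corresponding term of $J_B(\theta)$.

The periodized Gaussian density is bounded, so $\pi_m=P\mathbf 1_{R_m}(\theta)=O(4^{-m})$. Since $R_m$ contains $2M_m$ cells,
$$\sum_i-p_i\log p_i\le\sum_m\pi_m\log\frac{2M_m}{\pi_m}<\infty .$$
By dominated convergence, $J^{(m)}(\theta)\to J_B(\theta)<\infty$. The oscillation of $J^{(m)}$ on $\mathbb R$ is at most $2\|J^{(m)}\|_m$, which tends to zero. Hence $J_B$ is constant. ∎
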